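# Zero-Delay Coding of Individual Sequences with Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay lossy coding of an arbitrary sequence of length $n$ over a channel with $M$ symbols. The aim is to do nearly as well as the best of $N$ given codes whose decoders have memory $s$. This is a problem of prediction with expert advice in which the learner pays for telling the decoder which expert it follows. We show that the minimax regret is, up to universal constants,
$$\min\Bigl\{n,\ \sqrt{(s+1)\,n\ln N}+\frac{(\ln N)^2}{\ln M}\Bigr\}.$$
In earlier bounds the cost of describing a code multiplies the leading term. Here it only enters a term independent of the horizon, which we prove to be unavoidable. We also give an efficient implementation for structured classes and treat the "tracking" version of the problem.

## 1 Introduction

Lossy coding of individual sequences is a basic problem of online learning under a communication constraint. An encoder reads a sequence on which no probabilistic assumption is made, and sends one channel symbol per source symbol. A decoder must reproduce each source symbol at once. The pair is compared to the best code of a reference class, chosen in hindsight.

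Consider, for instance, a sensor that reports over a fixed-rate link and may choose among many compressors. The sensor sees the data, so it can learn which compressor works best. The receiver cannot. Each change of compressor must therefore be announced over the link, in place of data, and the announcements get longer as the class grows.

The problem was introduced by Linder and Lugosi [LL01], who obtained a cumulative regret of order $n^{4/5}\ln n$ against scalar quantizers. Weissman and Merhav [WM02] treated arbitrary classes of $N$ codes, with a regret of order $(n\ln N)^{2/3}$ for fixed $M$ and $s$. The best general bound we know of is due to György and Neu [GN14], who adapted the shrinking dartboard forecaster of [GVW10]. It is of order
$$\sqrt{n\ln N\,\Bigl(s+1+\frac{\ln (nN)}{\ln M}\Bigr)}. \tag{1}$$
For a fixed channel, (1) is at least of order $\sqrt n\,\ln N$, whereas a forecaster that need not transmit its decisions achieves $\sqrt{n\ln N}$, see [CL06]. The extra factor is unavoidable if every switch is charged the length of a description, by the lower bounds for switching costs [GVW10, AT18]. This leaves open whether it is unavoidable in coding.

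We answer this question by determining the minimax regret in all four parameters. For memoryless decoders, once $n\ge(\ln N)^3/(\ln M)^2$, coding is as easy as prediction up to a constant factor. For shorter horizons it can be strictly harder, because of a term $(\ln N)^2/\ln M$. For example, when $M=2$, $s=0$ and $\ln N=n^{1/3}$, bound (1) is of order $n^{5/6}$, while the minimax regret is of order $n^{2/3}$.

Our scheme keeps a pool of codes already described to the decoder, within which switching is cheap. The difficulty is that the sequence may force the pool to grow. We arrange that, on average, every admission to the pool *lowers* the regret by more than the description costs. The pool consists of the codes that come close to the perturbed leader of [Han57, KV05], and the gain comes from handicapping a leader once it is clearly ahead. Securing part of a temporary gain is an idea familiar from [DRS+11], and small pools of experts are used for a different purpose in [PZ23]. From [GN14] we take the idea of switching only at random times that can be announced in advance.

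## 2 Setup and notation

We are given a source alphabet $\mathcal X$, a reproduction alphabet $\widehat{\mathcal X}$, a distortion measure $\rho:\mathcal X\times\widehat{\mathcal X}\to[0,1]$, and a channel alphabet $[M]=\{1,\dots,M\}$ with $M\ge2$. A *code* is a sequence of maps that produce, at rounds $t=1,\dots,n$,
$$y_t=f_t(x_1,\dots,x_t)\in[M],\qquad \hat x_t=g_t(y_1,\dots,y_t)\in\widehat{\mathcal X}.$$
It has *memory* $s\ge0$ if $g_t$ depends only on $y_{t-s},\dots,y_t$. We write $\sigma=s+1$.

The reference class consists of $N\ge2$ codes with memory $s$, also called experts. For a given source sequence, $\ell_t(i)$ is the distortion at round $t$ of code $i$ run from the start, and $L_t(i)=\sum_{u\le t}\ell_u(i)$.

A *scheme* is a code, with no restriction on memory, whose encoder may randomize. Its regret is
$$R_n=\sup_{x_1,\dots,x_n}\Bigl(\mathbb E\sum_{t=1}^n\rho(x_t,\hat x_t)-\min_{i\le N}L_n(i)\Bigr).$$
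The ratio $R_n/n$ is usually called the distortion redundancy. The minimax regret $R^*(n,N,M,s)$ is the supremum, over alphabets, distortion measures and reference classes, of the infimum of $R_n$ over schemes. The letters $c$ and $C$ denote positive universal constants, which we do not optimize.

**Theorem 1.** *For all $n\ge1$, $N,M\ge2$ and $s\ge0$,*
$$c\le \frac{R^*(n,N,M,s)}{\min\bigl\{n,\ \sqrt{(s+1)\,n\ln N}+(\ln N)^2/\ln M\bigr\}}\le C .$$
*The upper bound is achieved with a deterministic decoder. The lower bound holds even if encoder and decoder share unlimited randomness.*

### Structure of the paper

After some examples, we construct the forecaster in Section 4 and turn it into a coding scheme in Section 5. The lower bounds are proved in Section 6. The last two sections deal with computation and with tracking.

## 3 Motivating examples

**Example 1 (Choice of a codebook).** Let $|\widehat{\mathcal X}|=Q$ and consider all codebooks of $M$ reproductions, each used with the nearest-neighbor encoder. Then $s=0$ and $\ln N\le M\ln Q$. The leading term in Theorem 1 is at most of order $\sqrt{nM\ln Q}$, while (1) contains the term $M\ln Q\sqrt{n/\ln M}$.

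**Example 2 (Bit allocation).** Each source symbol has $d$ components, and the distortion is averaged over them. For each component there are $Q$ codes, each using a whole number of bits per round. A reference code selects one code per component, subject to a total of at most $\log_2M$ bits. The class is typically too large to be enumerated.

**Example 3 (Set-up fees).** The same difficulty arises without a channel. Suppose that a forecaster pays a fee $\lambda$ the first time it follows each expert. We will see that, for $1\le\lambda\le n/\ln N$, the minimax value of regret plus fees is of order $\sqrt{n\ln N}+\lambda\ln N$. If the fee is charged at every switch, the order is $\sqrt{\lambda n\ln N}$.

## 4 Exponentially weighted averages over a pool

In this section $\ell_1,\dots,\ell_n\in[0,1]^N$ is any fixed sequence of losses.

### 4.1 The forecaster

The parameters are a power of two $h$ and an integer $1\le J\le h$. Time is divided into *blocks* of $h$ rounds and *epochs* of $J$ blocks. For the analysis, we complete the last epoch with zero losses.

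Draw independent standard exponential variables $E_1,\dots,E_N$, once and for all, and define the scores
$$S_t(i)=L_t(i)+h\ln E_i,\qquad S_t^*=\min_iS_t(i).$$
The forecaster maintains a pool $A$ and a set $B\subset A$ of handicapped experts. Both are emptied at the start of every epoch. At the start of each block, when $t$ rounds have elapsed, it performs three steps.

1. Add to $A$ every $i$ with $S_t(i)\le\min_{j\ne i}S_t(j)+2h$.
2. Add to $B$ every $i$ with $S_t(i)\le\min_{j\ne i}S_t(j)-h$. There is at most one such expert.
3. Let $\gamma$ be the smallest power of two with $\gamma\ge\sqrt{|A|}$, and put $\eta=\gamma/(2h)$.

At each round $u$ of the block, it uses the distribution on $A$ given by
$$p_u(i)\propto\exp\Bigl(-\eta\bigl(S_{u-1}(i)+h\,\mathbb I_{\{i\in B\}}\bigr)\Bigr).$$

### 4.2 Performance

The first lemma shows that each handicap earns $h$, while lifting all of them at the end of the epoch costs only $h$.

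**Lemma 2.** *Consider an epoch made of rounds $t_0+1,\dots,t_1$, and let $a$ and $b$ be the final sizes of $A$ and $B$. For every realization of the $E_i$,*
$$\sum_{t=t_0+1}^{t_1}\langle p_t,\ell_t\rangle\le S^*_{t_1}-S^*_{t_0}+h-hb+8h\sqrt a\,\ln a+\frac{h\sqrt a}{8}.$$

**Proof.** Let $A_k,B_k,\eta_k$ be the values used in block $k=1,\dots,J$. For $t$ between the start and the end of this block, define
$$\mu_k(t)=\min_{i\le N}\bigl(S_t(i)+h\mathbb I_{\{i\in B_k\}}\bigr),\qquad 
\Phi_k(t)=-\frac1{\eta_k}\ln\sum_{i\in A_k}e^{-\eta_k(S_t(i)+h\mathbb I_{\{i\in B_k\}})}.$$
The minimum is attained in $A_k$. Indeed, let $j$ have the smallest score at the start $t'$ of the block. Any $i\notin A_k$ satisfies
$$S_t(i)\ge S_{t'}(i)>S_{t'}(j)+2h\ge S_t(j)+h .$$
Hence $\Delta_k=\mu_k-\Phi_k$ lies between $0$ and $(\ln|A_k|)/\eta_k$.

We mark values at the start and at the end of a block by $-$ and $+$. By Hoeffding's lemma [CL06, Lemma 2.2], $\langle p_t,\ell_t\rangle\le\Phi_k(t)-\Phi_k(t-1)+\eta_k/8$. The loss in block $k$ is therefore at most
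$$(\mu_k^+-\mu_k^-)+(\Delta_k^--\Delta_k^+)+\eta_kh/8 .$$
We sum each of the three terms over $k$.

Put $\mu_0^+=S^*_{t_0}$. If $B$ does not change at the start of block $k$, then $\mu_k^-=\mu_{k-1}^+$. If it receives a new expert $i$, then $\mu_{k-1}^+$ is the score of $i$ and all other scores are larger by at least $h$, so that $\mu_k^-=\mu_{k-1}^++h$. Since $\mu_J^+\le S_{t_1}^*+h$,
$$\sum_k(\mu_k^+-\mu_k^-)\le S_{t_1}^*-S_{t_0}^*+h-hb .$$

Put $\Delta_0^+=0$. The second terms sum to at most $\sum_k(\Delta_k^--\Delta_{k-1}^+)$. A summand vanishes unless the pair $(A,B)$ changes at the start of block $k$, which happens at most $2a$ times. At the $j$-th change we have $|A_k|+|B_k|\ge j$, hence $|A_k|\ge j/2$. The sum is thus at most
$$\sum_{j=1}^{2a}2h\sqrt{2/j}\,\ln a\le8h\sqrt a\,\ln a .$$

Finally, $\eta_kh\le\sqrt a$, so the third terms sum to at most $J\sqrt a/8\le h\sqrt a/8$. ∎

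The second lemma shows that, on average, a constant fraction of the pool is handicapped.

**Lemma 3.** *In every epoch, $\mathbb E\,b\ge e^{-3}\,\mathbb E\,a$.*

**Proof.** Fix $i$ and condition on $(E_j)_{j\ne i}$. Let
$$\zeta=\max_t\Bigl(\min_{j\ne i}S_t(j)-L_t(i)\Bigr),$$
where $t$ ranges over the starts of the blocks of the epoch. Steps 1 and 2 use the scores without handicaps. Thus $i$ enters $A$ if and only if $E_i\le e^{\zeta/h+2}$, and it enters $B$ if and only if $E_i\le e^{\zeta/h-1}$. The distribution function of $E_i$ is concave on $[0,\infty)$ and vanishes at $0$, so the second event has at least $e^{-3}$ times the probability of the first. Take expectations and sum over $i$. ∎

The forecaster can therefore afford, in each epoch, a fee that is linear in the size of the pool.

**Proposition 4.** *Let $\lambda\ge 0$ and $h\ge2e^3\lambda$. Charge each epoch the fee*
$$F(a)=\lambda a+4h\sqrt a\,(3+\log_2a).$$
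*Then*
$$\mathbb E\Bigl[\sum_{t=1}^n\langle p_t,\ell_t\rangle+\sum_{\rm epochs}F(a)\Bigr]\le\min_iL_n(i)+h\ln N+C\Bigl(h+\frac nJ\Bigr).$$

**Proof.** By the two lemmas, the expected loss plus fee of an epoch exceeds $\mathbb E[S_{t_1}^*-S_{t_0}^*]$ by at most
$$h\,\sup_{a\ge1}\Bigl(1+8\sqrt a\ln a+\frac{\sqrt a}8+4\sqrt a\,(3+\log_2a)-\frac a{2e^3}\Bigr)\le Ch .$$
There are at most $1+n/(Jh)$ epochs, and the increments of $S^*$ telescope. The variable $\exp(S_t^*/h)$ is exponential with rate $W_t=\sum_ie^{-L_t(i)/h}$. Hence
$$\mathbb E[S_n^*-S_0^*]=h\ln(W_0/W_n)\le\min_iL_n(i)+h\ln N .\qquad∎$$

For Example 3, let $h$ be the smallest power of two that is at least $\max\{2e^3\lambda,\sqrt{n/\ln N}\}$, take $J=h$, and draw the expert of round $t$ from $p_t$. Only members of the pools are ever followed. The expected regret plus fees is therefore at most $C(\sqrt{n\ln N}+\lambda\ln N)$.

## 5 From the forecaster to a coding scheme

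### 5.1 Switching at announced times

We need random experts $I_t$ with laws $p_t$ that change rarely, and only at rounds the decoder can foresee.

**Lemma 5.** *Let $p_1,\dots,p_m$ be distributions with $p_{u+1}(i)\propto p_u(i)e^{-\eta\ell_u(i)}$, where $\eta m\le1/2$. For $1\le u<m$,*
$$q_u=p_1+m\,(p_{u+1}-p_u)$$
*is a probability distribution. Let $\tau$ be uniform on $[m]$. Follow one expert drawn from $p_1$ in rounds $1,\dots,\tau$ and, if $\tau<m$, one expert drawn from $q_\tau$ in the remaining rounds. Then the expert followed at round $u$ has law $p_u$.*

**Proof.** The entries of $q_u$ sum to one. Coordinatewise, $p_{u+1}\ge(1-\eta)p_u$ and $p_u\le e^{\eta m}p_1$. Thus $q_u\ge(1-\eta m\,e^{\eta m})\,p_1\ge0$. The law at round $u$ is
$$\frac{m-u+1}m\,p_1+\frac1m\sum_{v<u}q_v=p_1+\sum_{v<u}(p_{v+1}-p_v)=p_u .\qquad∎$$

The encoder knows the past losses of all reference codes and runs the forecaster of Section 4 on them. It also draws a single variable $U$, uniform on $\{0,\dots,h-1\}$ and independent of the $E_i$.

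It cuts each block into *segments* of length $m=\max\{1,h/\gamma\}$. In each segment it applies Lemma 5 with $\tau=1+(U\bmod m)$. If $m=1$, this just means drawing from $p_t$; otherwise $\eta m=1/2$. Given the $E_i$, the segments and the $p_t$ are deterministic, and each $\tau$ is uniform because $m$ divides $h$. The resulting experts $I_t$ therefore satisfy
$$\mathbb E\,\ell_t(I_t)=\mathbb E\langle p_t,\ell_t\rangle . \tag{2}$$
Only marginal laws matter in (2), which is why one variable $U$ can serve all segments.

### 5.2 The protocol

Every draw of an expert produces a binary message, *issued* at the first round to which the draw applies. The message has up to three parts.

* The very first message begins with $U$, written with $\log_2h$ bits.
* The first message of each block lists the new members of $A$. Each takes one flag bit and $\lceil\log_2N\rceil$ bits, and one more bit ends the list.
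* Every message ends with the position of the drawn expert in $A$, written with $1+\lfloor\log_2|A|\rfloor$ bits.

Each message is packed into channel symbols, $r=\lfloor\log_2M\rfloor$ bits at a time, with the last symbol padded.

Round $t$ is a *control round* if some message issued at or before $t$ has not yet been sent in full. The encoder then sends the next symbol of the oldest such message. Otherwise $t$ is a *data round*, and the encoder sends the symbol that reference code $I_t$ would send at round $t$.

From the messages it has read, the decoder knows when the next one is issued and how to parse it. By induction, it knows the type of every round, and it knows $I_t$ in data rounds.

Call round $t$ *clean* if all rounds from $\max\{1,t-s\}$ to $t$ are data rounds. No message is issued in these rounds, so their symbols all come from code $I_t$. In a clean round the decoder applies the decoding map of code $I_t$ and incurs exactly $\ell_t(I_t)$. In other rounds it outputs a fixed reproduction.

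### 5.3 Proof of the upper bound

The total distortion is at most $\sum_t\ell_t(I_t)$ plus the number of unclean rounds. A message of $\nu$ bits occupies consecutive rounds and makes at most $\nu/r+1+s$ rounds unclean. Put
$$\lambda=\frac{1+\lceil\log_2N\rceil}{r}\le\frac{6\ln N}{\ln M}.$$
Let $h$ be the smallest power of two that is at least $\max\{\sigma,\,2e^3\lambda,\,\sqrt{\sigma n/\ln N}\}$, and let $J=\lfloor h/\sigma\rfloor$.

An epoch with final pool size $a$ has at most $2\gamma\le4\sqrt a$ messages per block. The lists of new members account for at most $\lambda a$ unclean rounds. Apart from these and from $U$, each message accounts for at most $3+\log_2a+s\le\sigma(3+\log_2a)$ such rounds. Since $J\sigma\le h$, the messages of the epoch account for at most $F(a)$ unclean rounds.

By (2), Proposition 4 and $J\ge h/(2\sigma)$,
$$R_n\le\log_2h+h\ln N+C\Bigl(h+\frac{2\sigma n}h\Bigr)\le C'\Bigl(\sqrt{\sigma n\ln N}+\lambda\ln N+\sigma\ln N\Bigr).$$
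If $\sigma\ln N\le n$, the last term is at most the first. Otherwise $\sqrt{\sigma n\ln N}>n$. As $R_n\le n$ always holds, the upper bound of Theorem 1 follows. ∎

**Remark.** The proof is unchanged in the limited-delay setting of [WM02, GN14], where the scheme and the reference encoders may all look a fixed number of symbols ahead. The lower bounds below concern zero delay only.

## 6 Lower bounds

We use random sources. It then suffices to bound the expected regret of deterministic schemes, since any private or shared randomness may be fixed.

Both constructions keep the channel busy with an incompressible payload. Let
$$\mathcal X=[M]^\sigma\times\{0,1\}^N,\qquad\widehat{\mathcal X}=[M]^\sigma\times[N].$$
The distortion between $(z,v)$ and $(z',i)$ is $0$ if $z=z'$ and $v(i)=0$, and $1$ otherwise. Reference code $i$ sends the last coordinate of $z$ and outputs $((y_{t-s},\dots,y_t),i)$.

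The source is $x_t=((Z_{t-s},\dots,Z_t),v_t)$. Here the $Z_t$ are independent, uniform on $[M]$, and independent of the vectors $v_t$. We set $Z_t=y_t=1$ for $t\le0$. Then $\ell_t(i)=v_t(i)$, and it remains to choose the $v_t$.

### 6.1 The cost of learning

**Proposition 6.** $R^*(n,N,M,s)\ge c\min\{n,\sqrt{\sigma n\ln N}\}$.

**Proof.** Since $R^*$ is nondecreasing in $s$, we may assume $\sigma\le n$. Put
$$m=\lfloor n/\sigma\rfloor,\qquad k=\min\{m,\lfloor\log_2N\rfloor\},\qquad u=\lfloor m/k\rfloor .$$
Form $k$ groups of $u$ batches, each batch consisting of $\sigma$ consecutive rounds. Toss an independent fair bit for each batch. Throughout a batch of group $j$, let $v_t(i)$ be the sum modulo 2 of this bit and the $j$-th binary digit of $i-1$. In leftover rounds, let $v_t=0$.

Consider a round $t$ in a batch, let $d=\min\{t,\sigma\}$, and condition on $x_1,\dots,x_{t-d}$. This fixes $y_1,\dots,y_{t-d}$ and is independent of $(Z_{t-d+1},\dots,Z_t,v_t)$. The decoder has at most $M^d$ possible outputs at round $t$. Each of them has zero distortion with probability at most $M^{-d}/2$. So the expected distortion at round $t$ is at least $1/2$.

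The best reference code has the better digit in every group. By Khintchine's inequality, the sum of $u$ fair bits deviates from $u/2$ by at least $\sqrt{u/8}$ on average. The expected regret is therefore at least $\sigma k\sqrt{u/8}\ge\sigma\sqrt{km}/4$. We conclude by using $m\ge n/(2\sigma)$. ∎

### 6.2 The cost of describing

We hide a halving sequence, of the kind used for switching budgets in [AT18], inside a sparse random set of experts. The decoder must then learn about $\ln N$ different names, and each name carries about $\ln N$ nats.

**Proposition 7.** *Let $N\ge2^{16}$ and $\kappa=\lfloor(\log_2N)/4\rfloor\le n$. Then*
$$R^*(n,N,M,s)\ge\min\Bigl\{\frac n8,\ \frac{\kappa\ln N}{32\ln M}\Bigr\}.$$

**Proof.** We may take $s=0$. Let $\theta=N^{-1/2}$. Give the experts independent lifetimes $T=(T_1,\dots,T_N)$ in $\{0,1,2,\dots\}$, with $\mathbb P(T_i\ge k)=\theta\,2^{1-k}$ for $k\ge1$. Let $V_k=\{i:T_i\ge k\}$, and note that
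$$\mathbb P(V_\kappa=\emptyset)\le\exp(-2N^{1/4})\le1/4 .$$

Use $\kappa$ phases of $w=\lfloor n/\kappa\rfloor$ rounds. In phase $k$, put $v_t(i)=\mathbb I_{\{i\notin V_k\}}$ if $V_k\neq\emptyset$. In all other cases put $v_t=0$. An expert with maximal lifetime has no loss, so the expected regret equals the expected total distortion $D$ of the scheme. If $D\ge\kappa w/4$, then $D\ge n/8$. Assume from now on that $D<\kappa w/4$.

*The decoder names many members of $V_1$.* In each phase $k$, fix a round with the smallest expected distortion, and let $\hat\imath_k$ be the expert in the decoder's output at that round. Zero distortion at that round implies $\hat\imath_k\in V_k$ or $V_k=\emptyset$. Hence
$$\sum_{k=1}^\kappa\mathbb P(\hat\imath_k\in V_k)\ge\kappa-\frac Dw-\frac\kappa4\ge\frac\kappa2 .$$
Let $\Omega_k$ be the event that $\hat\imath_k\in V_k$ and $\hat\imath_k\notin\{\hat\imath_1,\dots,\hat\imath_{k-1}\}$. We group the phases according to the first appearance of their expert. As the $V_k$ decrease,
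$$\sum_k\mathbb I_{\{\hat\imath_k\in V_k\}}\le\sum_k\mathbb I_{\Omega_k}\,(T_{\hat\imath_k}-k+1).$$
Both $\Omega_k$ and $\hat\imath_k$ are determined by the payload and $V_1,\dots,V_k$. Given these, $T_i-k+1$ has mean $2$ for each $i\in V_k$. Therefore $G=|\{\hat\imath_1,\dots,\hat\imath_\kappa\}\cap V_1|$ satisfies
$$\mathbb E\,G\ge\sum_k\mathbb P(\Omega_k)\ge\kappa/4 . \tag{3}$$

*These names carry information.* Let $Y=(Y_1,\dots,Y_n)$ be the channel sequence, which determines the $\hat\imath_k$. Under the product of the laws of $T$ and $Y$, the expectation of $\theta^{-G}$ is at most $(2-\theta)^\kappa\le2^\kappa$. By the Donsker–Varadhan inequality, the mutual information between $T$ and $Y$ satisfies
$$\mathcal I(T;Y)\ge\mathbb E\,G\,\ln\frac1\theta-\kappa\ln2\ge\frac{\kappa\ln N}{16}. \tag{4}$$

*Information costs distortion.* Let $Z_t'$ be the payload in the decoder's output at round $t$. It is a function of $Y_1,\dots,Y_t$, so the chain rule gives
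$$\mathcal I(T;Y)\le\sum_t\bigl(\ln M-H(Y_t\mid T,Y^{t-1})\bigr)\le\sum_t\bigl(\ln M-H(Z'_t\mid T,Y^{t-1})\bigr).$$
Condition on $(T,Y^{t-1})$ and let $\pi$ be the conditional law of $Z_t'$. By convexity, $x\ln x\le\frac{M\ln M}{M-1}(x-1)_+$ on $[0,M]$. Thus
$$\ln M-H(\pi)=\sum_z\pi(z)\ln(M\pi(z))\le2\ln M\sum_z\Bigl(\pi(z)-\frac1M\Bigr)_+ .$$
The last sum is the total variation distance from $\pi$ to the uniform law. As $Z_t$ is conditionally uniform, this distance is at most the conditional probability that $Z_t'\ne Z_t$. It follows that $\mathcal I(T;Y)\le2D\ln M$. Comparing with (4) concludes the proof. ∎

If $N<2^{16}$ or $n<\kappa$, Proposition 6 alone gives the lower bound of Theorem 1. Otherwise, take the larger of the bounds of Propositions 6 and 7. This completes the proof of Theorem 1.

The same losses give the lower bound announced in Example 3. Those of Proposition 6, with $\sigma=1$, force a regret of order $\sqrt{n\ln N}$, in addition to at least one fee. For $N\ge2^{16}$, the proof of (3) shows that a deterministic forecaster either has expected regret at least $n/8$ or follows at least $\kappa/4$ different experts on average.

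## 7 Efficient implementation for structured classes

As described, the forecaster stores $N$ variables $E_i$. These can be generated on demand through a Poisson process, as in [MTM14]. Write $w_t(i)=e^{-L_t(i)/h}$, so that $W_t=\sum_iw_t(i)$.

**Proposition 8.** *Assume that, at the start of each block, one can compute $W_t$ and draw from $w_t/W_t$, and that individual past weights can be evaluated. Then the sets $A$ and $B$ can be generated with their exact joint law, using on average $e^2$ draws per block.*

**Proof.** Take a unit-rate Poisson process on $[N]\times(0,\infty)$, and let $E_i$ be the height of its lowest point with label $i$. At a block start $t$, call $u/w_t(i)$ the *ratio* of the point $(i,u)$. The ratios form a Poisson process of rate $W_t$, whose labels are independent with law $w_t/W_t$. The smallest ratio is $\exp(S_t^*/h)$. Steps 1 and 2 only require the points with ratio at most $\xi_t=e^2\exp(S_t^*/h)$.

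The earlier blocks have revealed the process in the region $\{(i,u):u\le\max_{t'}\xi_{t'}w_{t'}(i)\}$, where $t'$ ranges over their starts. By the strong Markov property, the process outside this region is conditionally a fresh Poisson process.

We therefore generate new points in increasing order of ratio, discard those that fall in the revealed region, and merge the others with the stored points. We stop at level $\xi_t$, which is a stopping time for this exploration. By Wald's identity, the expected number of labels drawn is $W_t\,\mathbb E\,\xi_t=e^2$. ∎

The assumption holds when the experts are tuples of actions, losses add over coordinates, and legality is checked by a Markovian state with few values. In this case Lugosi, Papaspiliopoulos and Stoltz [LPS09, Section 5], building on [TW03], represent the legal tuples as paths in a layered graph. They compute the total weight by a forward recursion and sample exactly by a backward pass. The same recursion with unit weights counts paths, and so converts tuples to indices in $[N]$ and back.

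In Example 2, the state is the number of bits already allocated. The upper bound of Theorem 1 is then achieved with an expected number of arithmetic operations and evaluations of component codes that is polynomial in $n$, $d$, $Q$ and $\ln M$.

## 8 Tracking

As in [GLL08], we may compare the scheme to $\min\sum_t\ell_t(i_t)$, where the minimum is over sequences $(i_1,\dots,i_n)$ with at most $K$ switches and $1\le K<n$. Let
$$\Gamma=(K+1)\ln N+K\ln(en/K).$$

**Theorem 9.** *There is a scheme with a deterministic decoder whose tracking regret is at most*
$$C\min\Bigl\{n,\ \sqrt{(s+1)\,n\,\Gamma}+\frac{\Gamma\ln N}{\ln M}\Bigr\}.$$
*If $N\ge n/K$, this order is minimax optimal.*

**Proof.** Take as experts the sequences with at most $K$ switches that are constant on blocks. There are at most $e^\Gamma$ of them, and the best one is within $Kh$ of the benchmark. We modify the scheme in three ways.

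* When an expert switches codes at the start of a block, we add $h$ to its cumulative loss and remove it from $A$ and $B$. This is done before steps 1 and 2.
* Upon admission, only the current code of an expert is described. The decoder keeps the list of all admissions of the epoch, and positions refer to this list.
* In step 3, the length of this list replaces $|A|$.

Let $a$ and $b$ now count the admissions to $A$ and to $B$ in an epoch. The proof of Lemma 3 applies to each pair formed by an expert and a maximal interval on which it is constant. Thus $\mathbb E\,b\ge e^{-3}\mathbb E\,a$ still holds.

In Lemma 2, a switch never decreases $S_t(i)+h\mathbb I_{\{i\in B\}}$. Hence $\mu_k^--\mu_{k-1}^+$ is nonnegative, and it is at least $h$ when $B$ receives an expert. The difference $\Delta_k^--\Delta_{k-1}^+$ vanishes unless there is an admission to $A$ or $B$, or a removal from $A$. There are at most $3a$ such changes, and at the $j$-th one the list has length at least $j/3$. Lemma 2 therefore holds with $12$ in place of the coefficient $8$.

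The value of $\lambda$ is unchanged. Arguing as in Proposition 4 and Section 5.3, we bound the regret by
$$2Kh+h\Gamma+C\,(h+\sigma n/h).$$
Let $h$ be the smallest power of two that is at least $\max\{\sigma,2e^3\lambda,\sqrt{\sigma n/\Gamma}\}$. Since $K\le\Gamma$, the upper bound follows as before.

For the lower bound, concatenate $K$ independent copies of either loss sequence of Section 6, each of length $\lfloor n/K\rfloor$. The per-round bound in Proposition 6 is unaffected, and Proposition 7 applies to each copy conditionally on the past. The minimax tracking regret is thus at least
$$c\min\Bigl\{n,\ \sqrt{\sigma nK\ln N}+\frac{K(\ln N)^2}{\ln M}\Bigr\}.$$
When $N\ge n/K$, we have $\Gamma\le CK\ln N$, and the two bounds match. ∎

## References

[AT18] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

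[DRS+11] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 81, 2011.

[GLL08] A. György, T. Linder, and G. Lugosi. Tracking the best quantizer. *IEEE Transactions on Information Theory*, 54, 2008.

[GN14] A. György and G. Neu. Near-optimal rates for limited-delay universal lossy source coding. *IEEE Transactions on Information Theory*, 60, 2014.

[GVW10] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[Han57] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3, 1957.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[LL01] T. Linder and G. Lugosi. A zero-delay sequential scheme for lossy coding of individual sequences. *IEEE Transactions on Information Theory*, 47, 2001.

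[LPS09] G. Lugosi, O. Papaspiliopoulos, and G. Stoltz. Online multi-task learning with hard constraints. *COLT*, 2009.

[MTM14] C. J. Maddison, D. Tarlow, and T. Minka. A* sampling. *NIPS*, 2014.

[PZ23] B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.

[TW03] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4, 2003.

[WM02] T. Weissman and N. Merhav. On limited-delay lossy coding and filtering of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.
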